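# ProxPCD: Priority-Constrained Federated Aggregation with Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority-constrained aggregation trains a shared model while limiting the harm done to individual clients. Irshaid, Varam and AlHajri (2026) proved that their method, FedPCD, finds an $\varepsilon$-stationary point in $O(L\Delta/(\gamma^3\varepsilon^2))$ communication rounds. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\gamma$ is an alignment margin between clients. Their bound does not improve with local computation. We determine the optimal deterministic round complexity under an alignment margin. For $\rho$-weakly convex clients and small $\varepsilon$ and $\gamma$, it is

$$
\Theta\!\left(\min\Big\{\sqrt{L\rho},\ \frac{\rho}{\gamma}\Big\}\,\frac{\Delta}{\gamma^2\varepsilon^2}\right).
$$

The case $\rho=L$ covers all smooth losses. When $\rho\le\gamma^2L$, local computation removes $L$ from the leading term, with no assumption of Hessian similarity or bounded gradients. For convex clients the rate becomes linear. Our method, ProxPCD, returns a model at which the client gradients are small on average and no client has lost more than the federation has gained. The lower bound allows arbitrarily many local steps and messages of any size.

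## 1 Introduction

Federated learning fits one model to data held by many clients (McMahan et al., 2017). When the clients differ, an update that helps the average can hurt some of them. FedPCD (Irshaid et al., 2026) addresses this by projecting the averaged update onto a set of directions that make progress for every client.

The main theorem of that paper assumes full participation, exact gradients and a uniform margin $\gamma$ between the chosen direction and each client update. With the best admissible parameters it gives

$$
\frac1T\sum_{t<T}\|\nabla F(\theta_t)\|^2\le\frac{2L\Delta}{\gamma^3T}. \tag{1}
$$

Local steps enter that analysis only as an error, so taking more of them never improves (1). The authors leave the regime of many local steps open.

We show that alignment makes local work useful. Suppose each client solves a proximal problem instead of reporting a gradient. The server then sees smoother objectives, but their aggregate is biased. The bias depends on the client gradients at the point the server is trying to reach, and alignment bounds those gradients by the length of the server's own step. The server can therefore work with curvature of order $\rho/\gamma^2$, however large $L$ is. Our contributions are the following.

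- We introduce ProxPCD and prove a round bound that never exceeds $O(L\Delta/(\gamma^2\varepsilon^2))$. Its leading term is at most $O(\rho\Delta/(\gamma^3\varepsilon^2))$, and it does not depend on the number of clients (Theorem 4.1).
- We bound the gradients of the original losses and the actual loss of every client at the returned model. For convex clients, $O(\gamma^{-1}\log(1/\varepsilon))$ rounds suffice as $\varepsilon\to0$, without strong convexity.
- We prove lower bounds that match up to constants for small $\varepsilon$, for every $0\le\rho\le L$ and $\gamma\le1/24$ (Theorem 4.3).
- For unmodified FedPCD, under its original hypotheses, we improve (1) by a factor $\gamma$. The improved bound is optimal for general smooth losses (Proposition A.7).

## 2 Related Work

Table 1 compares our result with the bounds that earlier analyses yield under a margin $\gamma$.

| Analysis | Leading term in the number of rounds | Client protection |
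|---|---|---|
| FedPCD (Irshaid et al., 2026) | $L\Delta/(\gamma^3\varepsilon^2)$ | yes |
| Angle condition (Hu et al., 2026, Theorem 1) | $L\Delta/(\gamma^2\varepsilon^2)$ | yes |
| Accelerated proximal methods run on $F$ | $\sqrt{L\rho}\,\Delta/(\gamma^2\varepsilon^2)$, up to logarithms | no |
| **This paper, upper and lower bound** | $\min\{\sqrt{L\rho},\rho/\gamma\}\,\Delta/(\gamma^2\varepsilon^2)$ | yes |

*Table 1: Rounds needed to make the average client gradient norm at most $\varepsilon$. The two middle rows are our specializations of general results.*

### 2.1 Conflict-Aware and Multi-Objective Aggregation

FedPCD adapts Priority-Constrained Descent (Varam and AlHajri, 2026) and is the closest earlier work. CRAFT (Wang et al., 2026) imposes equality constraints and has an $O(1/\sqrt T)$ bound with an additional drift term. Hu et al. (2026) analyze many aggregation rules through a generalization of Zoutendijk's angle condition. None of these bounds benefits from local computation. The merit function we use to express protection is an augmented Chebyshev scalarization (Steuer and Choo, 1983).

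### 2.2 Local Computation and Lower Bounds

Our local problem and its stopping rule come from FedProx (Li et al., 2020). For Lipschitz weakly convex losses, Yuan and Li (2022) obtain $O(\varepsilon^{-4})$ rounds without smoothness, measuring the gradient of a Moreau envelope. Li et al. (2024) and Novoselov et al. (2026) optimize Moreau envelopes of convex losses with a common minimizer, where smoothing creates no bias. Our nonconvex setting requires controlling that bias.

The factor $\sqrt{L\rho}$ is known from centralized optimization (Carmon et al., 2018; Kong et al., 2019). We also borrow the accelerated scheme of Auslender and Teboulle (2006), inexact models (Devolder et al., 2014), the prox-linear step (Drusvyatskiy and Paquette, 2019), and geometrically increasing regularization (Allen-Zhu, 2018). The new ingredient in the upper bound is a multi-level smoothing whose relative bias is controlled by $\gamma$ alone.

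The lower bound splits a chain between two clients, following Arjevani and Shamir (2015). Its gates and resisting oracle are modeled on Carmon et al. (2020), and long quadratic stretches appear in Carmon et al. (2021) and Li et al. (2021). The additional difficulty here is to maintain the margin at every point.

## 3 The ProxPCD Framework

### 3.1 Preliminaries

#### 3.1.1 Federated Learning Setup

There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ summing to one. Put

$$
F=\sum_ip_iF_i,\qquad p_{\min}=\min_ip_i,\qquad S(\theta)=\sum_ip_i\|\nabla F_i(\theta)\|.
$$

Since $\|\nabla F\|\le S$, a bound on $S$ controls both global and client stationarity.

**(A1)** Each $\nabla F_i$ is $L$-Lipschitz, and each $F_i+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$. Moreover, $F(\theta_0)-\inf F\le\Delta$.

Every $L$-smooth function qualifies with $\rho=L$, so (A1) includes the regularity class of Irshaid et al.

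In one *round*, every client makes at most $K$ adaptive queries to the value and gradient of its own loss. The clients and the server then communicate.

#### 3.1.2 Client Protection and Alignment

Fix $\beta\in(0,1]$. We call $\theta$ *$\beta$-protected* if

$$
(1-\beta)\,[F_i(\theta)-F_i(\theta_0)]\le\beta\,[F(\theta_0)-F(\theta)]\qquad\text{for all }i.
$$

Our default is $\beta=\frac12$, under which no client loses more than the federation gains. The iterates of FedPCD have this property (Proposition A.7). Smaller values of $\beta$ give stronger protection.

Write $\bar F_i=F_i-F_i(\theta_0)$ and $W=\{w:\sum_iw_i=1,\ w_i\ge\beta p_i\}$. Then $\theta$ is $\beta$-protected exactly when

$$
\Psi(\theta):=\max_{w\in W}\sum_iw_i\bar F_i(\theta)=\beta\sum_ip_i\bar F_i(\theta)+(1-\beta)\max_i\bar F_i(\theta)\le0. \tag{2}
$$

Note that $\Psi(\theta_0)=0$, and that $\Psi\ge F-F(\theta_0)\ge-\Delta$ because $p\in W$.

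**(A2)** There is $\gamma\in(0,1]$ such that, at each $\beta$-protected $\theta$, some unit vector $u$ satisfies $\nabla F_i(\theta)^\top u\ge\gamma\|\nabla F_i(\theta)\|$ for all $i$.

At a given point, this margin condition is equivalent to

$$
\gamma\sum_iw_i\|\nabla F_i(\theta)\|\le\Big\|\sum_iw_i\nabla F_i(\theta)\Big\|\qquad\text{for all }w\ge0. \tag{3}
$$

One direction is Cauchy–Schwarz. For the other, let $z$ be the shortest vector in the convex hull of the normalized nonzero gradients. Then $\|z\|\ge\gamma$, and each normalized gradient has inner product at least $\|z\|^2$ with $z$.

For example, suppose $F_i(\theta)=\ell_i(A_i\theta)$ and the row spaces of the $A_i$ are linearly independent. By compactness, (3) holds everywhere with a $\gamma>0$ that depends only on those subspaces.

### 3.2 Multi-Level Priority-Constrained Aggregation

The subroutine $\mathrm{Prox}(c,\mu,\eta)$ approximately minimizes $\Psi+\frac\mu2\|\cdot-c\|^2$. It is called with $\mu>0$, $2\rho\le\mu\le2L$ and $0<\eta\le\frac14$. Its parameters are

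$$
Q=\Big\lceil\log_2\frac1{\beta p_{\min}}\Big\rceil,\qquad M=\frac{32\mu}{\gamma^2\eta^2},\qquad m_j=2^jM\quad(0\le j\le Q),
$$

$$
B=\min\{6M,4L\},\qquad k=\Big\lceil\frac{12}\eta\sqrt{B/\mu}\Big\rceil,\qquad \nu=\frac{\gamma\mu}{10\cdot2^QLk^2}.
$$

Let $f_i=\bar F_i+\frac\rho2\|\cdot-c\|^2$. This function is convex and $2L$-smooth.

**Clients.** Given a broadcast point $y$, client $i$ returns an affine function $a_{ij}$ for each level $j$. If $m_j\ge2L$, it is the tangent of $f_i$ at $y$. Otherwise, the client takes local steps until it finds $z$ with

$$
\|\nabla f_i(z)+m_j(z-y)\|\le\nu\|\nabla f_i(y)\|, \tag{4}
$$

and returns

$$
a_{ij}(u)=f_i(z)+\nabla f_i(z)^\top(u-z)-\frac{\|\nabla f_i(z)\|^2}{2m_j}.
$$

**Server.** A higher level has less bias and more curvature. The server mixes the levels subject to a total curvature budget:

$$
\Omega=\Big\{\lambda\ge0:\ \Big(\sum_j\lambda_{ij}\Big)_i\in W,\ \ \sum_{i,j}2^j\lambda_{ij}\le3\Big\},
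$$

$$
\varphi_y(u)=\max_{\lambda\in\Omega}\sum_{i,j}\lambda_{ij}a_{ij}(u)+\frac{\mu-\rho}2\|u-c\|^2.
$$

Starting from $u_0=v_0=c$, it performs one round for each $s=0,\dots,k-1$, with $\alpha_s=2/(s+2)$:

$$
\begin{aligned}
y_s&=(1-\alpha_s)u_s+\alpha_sv_s,\\
v_{s+1}&=\arg\min_v\ \varphi_{y_s}(v)+\tfrac{\alpha_sB}2\|v-v_s\|^2,\\
u_{s+1}&=(1-\alpha_s)u_s+\alpha_sv_{s+1}.
\end{aligned} \tag{5}
$$

The subroutine returns $u_k$.

By linear programming duality, the maximum in $\varphi_y$ equals the minimum of $\beta\sum_ip_it_i+(1-\beta)\max_it_i+3b$ over $b\ge0$ and $t\in\mathbb R^N$, subject to $a_{ij}(u)\le t_i+2^jb$. Thus, as in FedPCD, the server solves a convex quadratic program with linear client constraints.

### 3.3 Descent and Refinement

A point close to a stationary point can still have large gradients and losses when $L$ is large. ProxPCD therefore follows its descent phase with a short refinement phase.

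> **Algorithm 1: ProxPCD**
>
> **Input:** $\theta_0$, an integer $J\ge0$, a threshold $h>0$ and an accuracy $\eta\le\frac14$. Put $\mu_j=2^{j-J}\cdot2L$.
>
> 1. Set $c=\theta_0$.
> 2. *Descent.* Compute $c^+=\mathrm{Prox}(c,\mu_0,\frac14)$. If $\mu_0\|c^+-c\|>h$, set $c=c^+$ and repeat this step. Otherwise set $c_0=c$.
> 3. *Refinement.* For $j=0,\dots,J$, set $c_{j+1}=\mathrm{Prox}(c_j,\mu_j,\eta)$.
> 4. *Output.* Let $\psi$ be the function obtained from $\Psi$ by replacing each $\bar F_i$ with its tangent at $c_{J+1}$. Return $\hat\theta=\arg\min_z\ \psi(z)+2L\|z-c_{J+1}\|^2$.

## 4 Theoretical Analysis

Fix $\varepsilon>0$ with $\varepsilon^2\le L\Delta$, and put $\omega=\beta\gamma\varepsilon$. We use two parameter choices.

- **General choice.** $J$ is the largest integer with $\mu_0\ge\max\{2\rho,\omega^2/\Delta\}$. Set $h=\omega/40$ and $\eta=1/(4\sqrt{J+1})$.
- **Convex choice ($\rho=0$).** $J$ is the smallest integer with $30\sqrt{2L\Delta}\,(5/8)^{J/2}\le\omega$. Set $h=\sqrt{\mu_0\Delta}$ and $\eta=\frac14$.

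All constants hidden by $O(\cdot)$ below are absolute.

**Theorem 4.1 (Finite-time convergence of ProxPCD).** *Assume (A1) and (A2). Algorithm 1 returns a $\beta$-protected model $\hat\theta$ with*

$$
\|\nabla F(\hat\theta)\|\le S(\hat\theta)\le\varepsilon.
$$

*With the general choice, the number of rounds is*

$$
O\!\left(\min\Big\{\sqrt{L\rho},\frac\rho\gamma\Big\}\frac{\Delta}{\beta^2\gamma^2\varepsilon^2}+\frac1\gamma\log^2\frac{2L\Delta}{\omega^2}\right). \tag{6}
$$

*With the convex choice, it is $O(\gamma^{-1}\log(2L\Delta/\omega^2))$.*

*In each round, a client sends at most $Q+1$ affine functions and makes*

$$
1+O\!\left(\gamma\sqrt{L/\mu_0}\,\log\frac{2L\Delta}{p_{\min}\omega^2}\right)
$$

*local queries.*

Take $\beta=\frac12$. Since $\log^2x=O(\sqrt x)$ for $x\ge2$, the whole of (6) is always $O(L\Delta/(\gamma^2\varepsilon^2))$. Its leading term improves on the round count from (1) by the factor

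$$
\max\Big\{\frac1\gamma\sqrt{\frac L\rho},\ \frac L\rho\Big\}.
$$

When $\rho\ge\gamma^2L$, all levels use the same tangent, so one gradient per client and round suffices.

**Corollary 4.2 (Composite multi-stationarity).** *Assume (A1) and (A2) with $\beta=\frac12$. Run Algorithm 1 with accuracies $\varepsilon_n=2^{-n}\sqrt{L\Delta}$, $n\ge0$, using each output as the next initial model. Every output is protected relative to both its predecessor and $\theta_0$. All client gradients tend to zero along the outputs, so every accumulation point is stationary for every client. If $\rho>0$, then for all sufficiently large $T$ the latest output after $T$ rounds satisfies*

$$
p_{\min}\sum_ip_i\|\nabla F_i\|^2\le S^2=O\!\left(\frac{\min\{\sqrt{L\rho},\rho/\gamma\}\,\Delta}{\gamma^2T}\right).
$$

The next theorem shows that more local work cannot improve these rates.

**Theorem 4.3 (Matching lower bounds).** *There is an absolute constant $c_*>0$ with the following property. Fix $L,\Delta>0$ and $0<\gamma\le1/24$. Consider any deterministic method with $T$ rounds, any finite $K$ and unrestricted messages. In each case below there is a problem in finite dimension with two equally weighted clients, satisfying (A1) and having margin $\gamma$ at every point, on which the output $\hat\theta$ behaves as stated.*

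*(a) Suppose $0<\rho\le L$, $0<\varepsilon^2\le c_*\Delta\min\{L,\rho/\gamma^2\}$ and*

$$
T\le c_*\min\Big\{\sqrt{L\rho},\frac\rho\gamma\Big\}\frac\Delta{\gamma^2\varepsilon^2}.
$$

*Then $S(\hat\theta)>\varepsilon$. If $\hat\theta$ is $\frac12$-protected, then also $\|\nabla F(\hat\theta)\|>\varepsilon$.*

*(b) Suppose $\rho=0$. Then $\|\nabla F(\hat\theta)\|^2\ge4\gamma^3L\Delta\,e^{-6\gamma T}$.*

For small $\varepsilon$, Theorem 4.1 with $\beta=\frac12$ is therefore optimal up to a constant for two tasks: making $S$ small, and making $\|\nabla F\|$ small at a protected model. Appendix A contains all proofs and the comparison with FedPCD.

## 5 Conclusion

Under an alignment margin, the smoothness constant that governs communication is $\min\{L,\rho/\gamma^2\}$. ProxPCD attains the corresponding rate while protecting every client, and no deterministic method improves on it by more than a constant.

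Several limitations remain. Like the theorem of Irshaid et al., ours assumes full participation, exact gradients and a margin. Their margin is imposed along the FedPCD trajectory, whereas ours is needed at the proximal points of our own run and at its output. ProxPCD bounds actual client losses at the models it returns, but imposes no directional constraint on intermediate query points. It needs bounds on $L$, $\rho$, $\Delta$ and $\gamma$, and restricting messages to one vector can multiply the round count by $Q+1$. Randomized lower bounds and partial participation are left open.

## A Expanded Theoretical Analysis

### A.1 Assumptions and Proof Overview

We first show that Prox approximates a proximal point to relative accuracy $\eta$. We then show that doubling $\mu$ barely increases the stationarity residual. Once $\mu=2L$, a single linearized step gives a guarantee for the original losses. Sections A.1–A.4 assume (A1) and (A2).

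For $\mu>0$ with $2\rho\le\mu\le2L$, define

$$
V(c,\mu)=\min_z\ \Psi(z)+\frac\mu2\|z-c\|^2\ \ge-\Delta.
$$

Let $x$ be the unique minimizer, which we call the proximal point. Put $R=\|x-c\|$ and $g=\mu(c-x)$.

The minimized function is a maximum of finitely many differentiable convex functions, one for each vertex of $W$. Its optimality condition gives $w\in W$ with

$$
\Psi(x)=\sum_iw_i\bar F_i(x),\qquad g=\sum_iw_i\nabla F_i(x). \tag{7}
$$

Weak convexity then yields

$$
\Psi(z)\ge\Psi(x)+g^\top(z-x)-\frac\rho2\|z-x\|^2\qquad\text{for all }z. \tag{8}
$$

If $V(c,\mu)\le0$, then $x$ is protected and (3) holds at $x$. We use (A2) only at such points and at the output.

### A.2 Supporting Results

For the analysis of one call to Prox, define

$$
f_{ij}(u)=\begin{cases}\min_z\ f_i(z)+\frac{m_j}2\|z-u\|^2,&m_j<2L,\\ f_i(u),&m_j\ge2L,\end{cases}
$$

$$
\Phi(u)=\max_{\lambda\in\Omega}\sum_{i,j}\lambda_{ij}f_{ij}(u)+\frac{\mu-\rho}2\|u-c\|^2.
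$$

Each $f_{ij}$ is convex, so $\Phi$ is $\frac\mu2$-strongly convex. Let $\tilde x$ be its minimizer.

**Lemma A.1 (Relative smoothing bias).** *If $V(c,\mu)\le0$, then $\|\tilde x-x\|\le\eta R/2$. Moreover, $\|\nabla f_i(x)\|\le2^{Q+1}\mu R/\gamma$ for all $i$.*

*Proof.* Put $b_i=\nabla f_i(x)=\nabla F_i(x)+\rho(x-c)$ and $\zeta=2\mu R/\gamma$. Equations (7) and (3) give

$$
\sum_iw_ib_i=(\mu-\rho)(c-x),\qquad\sum_iw_i\|b_i\|\le\frac{\mu R}\gamma+\rho R\le\zeta.
$$

Since $w_i\ge\beta p_{\min}\ge2^{-Q}$, we have $\|b_i\|\le2^Q\zeta$. This is the second claim.

Let $j(i)\le Q$ be the smallest nonnegative integer with $\|b_i\|\le2^{j(i)}\zeta$. If $\zeta>0$, then $2^{j(i)}\le1+2\|b_i\|/\zeta$. If $\zeta=0$, then $j(i)=0$. In both cases $\sum_iw_i2^{j(i)}\le3$. Placing weight $w_i$ on level $j(i)$ therefore defines a point of $\Omega$.

Bounding $f_i$ below by its tangent at $x$ gives

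$$
f_{ij}(u)\ge f_i(x)+b_i^\top(u-x)-\frac{\|b_i\|^2}{2m_j}.
$$

At the chosen levels,

$$
\sum_i\frac{w_i\|b_i\|^2}{2m_{j(i)}}\le\frac{\zeta}{2M}\sum_iw_i\|b_i\|\le\frac{\zeta^2}{2M}.
$$

Summing and completing the square, we obtain

$$
\Phi(u)\ge V(c,\mu)+\frac{\mu-\rho}2\|u-x\|^2-\frac{\zeta^2}{2M}.
$$

On the other hand, $f_{ij}\le f_i$ implies $\Phi(\tilde x)\le\Phi(x)\le V(c,\mu)$. Hence $\|\tilde x-x\|^2\le2\zeta^2/(\mu M)=\eta^2R^2/4$. ∎

**Lemma A.2 (Server model).** *Let $\delta(y)=\nu^2\max_i\|\nabla f_i(y)\|^2/M$. For all $u$ and $y$,*

$$
\varphi_y(u)\le\Phi(u)\le\varphi_y(u)+\frac B2\|u-y\|^2+\delta(y).
$$

*Proof.* Suppose $m=m_j<2L$, and let $z$ satisfy (4). Replacing $f_i$ by its tangent at $z$ in the definition of $f_{ij}$ gives $f_{ij}\ge a_{ij}$. Using $z$ as a candidate minimizer gives

$$
f_{ij}(u)-a_{ij}(u)\le\frac m2\Big\|u-z-\frac{\nabla f_i(z)}m\Big\|^2\le m\|u-y\|^2+\frac{\|\nabla f_i(z)+m(z-y)\|^2}m.
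$$

If $m_j\ge2L$, convexity and smoothness give $0\le f_{ij}(u)-a_{ij}(u)\le L\|u-y\|^2$. Thus every level satisfies

$$
0\le f_{ij}(u)-a_{ij}(u)\le\min\{m_j,2L\}\|u-y\|^2+\delta(y).
$$

Each $\lambda\in\Omega$ has total mass one and satisfies $\sum_{i,j}\lambda_{ij}\min\{m_j,2L\}\le\min\{3M,2L\}=B/2$. Averaging with $\lambda$ and maximizing proves the claim. ∎

**Lemma A.3 (Accuracy of the subroutine).** *If $V(c,\mu)\le0$, then $\|\mathrm{Prox}(c,\mu,\eta)-x\|\le\eta R$. The call uses*

$$
k=O\Big(\min\Big\{\frac1{\gamma\eta^2},\ \frac1\eta\sqrt{\frac L\mu}\Big\}\Big)
$$

*rounds.*

*Proof.* The round count follows from the definitions and $B\ge\mu$.

Put $D_s=\Phi(u_s)-\Phi(\tilde x)\ge0$. We have $u_{s+1}-y_s=\alpha_s(v_{s+1}-v_s)$. Lemma A.2 and convexity of $\varphi_{y_s}$ therefore give

$$
\Phi(u_{s+1})\le(1-\alpha_s)\Phi(u_s)+\alpha_s\Big[\varphi_{y_s}(v_{s+1})+\frac{\alpha_sB}2\|v_{s+1}-v_s\|^2\Big]+\delta(y_s).
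$$

The problem in (5) is $\alpha_sB$-strongly convex, and $\varphi_{y_s}\le\Phi$. So the bracket is at most

$$
\Phi(\tilde x)+\frac{\alpha_sB}2\big(\|v_s-\tilde x\|^2-\|v_{s+1}-\tilde x\|^2\big).
$$

Subtract $\Phi(\tilde x)$, divide by $\alpha_s^2$ and sum. Since $\alpha_0=1$ and $(1-\alpha_s)/\alpha_s^2\le1/\alpha_{s-1}^2$, this yields

$$
\frac{D_{s+1}}{\alpha_s^2}+\frac B2\|v_{s+1}-\tilde x\|^2\le\frac B2\|c-\tilde x\|^2+\sum_{l=0}^s\frac{\delta(y_l)}{\alpha_l^2}. \tag{9}
$$

We show by induction that $\|v_s-\tilde x\|\le2R$ for $s\le k$. For $s=0$, Lemma A.1 gives $\|c-\tilde x\|\le9R/8$.

Suppose the claim holds up to $s<k$. Each $y_l$ with $l\le s$ lies in the convex hull of $v_0,\dots,v_l$, so $\|y_l-x\|\le3R$. Lemma A.1, smoothness and $\mu\le2L$ give

$$
\|\nabla f_i(y_l)\|\le\frac{2^{Q+1}\mu R}\gamma+6LR\le\frac{10\cdot2^QLR}\gamma.
$$

Because $B,M\ge\mu$, it follows that $\delta(y_l)\le\mu^2R^2/(Mk^4)\le BR^2/k^3$. Also $\sum_{l<k}\alpha_l^{-2}\le k^3$. The right side of (9) is thus at most $2BR^2$, which closes the induction.

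Taking $s=k-1$ in (9) gives $D_k\le8BR^2/k^2$. By strong convexity,

$$
\|u_k-\tilde x\|^2\le\frac{4D_k}\mu\le\frac{32BR^2}{\mu k^2}\le\frac{\eta^2R^2}4.
$$

Adding the bias from Lemma A.1 completes the proof. ∎

**Lemma A.4 (Changing the center).** *Let $\|c'-x\|\le\eta R$ with $\eta\le\frac14$, and let $\mu'\in\{\mu,2\mu\}$. Let $x'$ and $g'$ correspond to $(c',\mu')$. Then*

$$
V(c',\mu')\le V(c,\mu)-\tfrac7{16}\mu R^2. \tag{10}
$$

*If $\mu'=2\mu$, then also*

$$
\|g'\|\le\Big(1+\frac\rho\mu\Big)\sqrt{1+4\eta^2}\,\|g\|. \tag{11}
$$

*Proof.* Evaluating the new objective at $x$ gives $V(c',\mu')\le\Psi(x)+\mu R^2/16$. Since $\Psi(x)=V(c,\mu)-\mu R^2/2$, we obtain (10).

Now let $\mu'=2\mu$. Put $\kappa=\rho/\mu'\le\frac14$ and $v=\mu'(c'-x)$. Then $\|v\|\le2\eta\|g\|\le\|g\|/2$ and $x'-x=(v-g')/\mu'$.

Adding (8) at $x$ and at $x'$ gives $(g'-g)^\top(x'-x)\ge-\rho\|x'-x\|^2$. This rearranges to

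$$
(g'-\hat g)^\top(g'-v)\le0,\qquad\text{where }\hat g=\frac{g-\kappa v}{1-\kappa}.
$$

Consequently,

$$
\|g'\|^2\le g'^\top(\hat g+v)-\hat g^\top v\le\tfrac12\|g'\|^2+\tfrac12\big(\|\hat g\|^2+\|v\|^2\big),
$$

so $\|g'\|^2\le\|\hat g\|^2+\|v\|^2$. Finally, $\kappa\le\frac14$ gives

$$
\|\hat g\|\le\frac{1+\kappa/2}{1-\kappa}\|g\|\le(1+2\kappa)\|g\|.
$$

Since $2\kappa=\rho/\mu$, inequality (11) follows. ∎

**Lemma A.5 (Output step).** *Let $\mu=2L$, $V(c,\mu)\le0$ and $\|c'-x\|\le R/4$. Let $\hat\theta$ be the result of the output step taken from $c'$. Then $\hat\theta$ is $\beta$-protected and $\beta\gamma S(\hat\theta)\le\frac{15}2\|g\|$.*

*Proof.* Put $s=\|\hat\theta-c'\|$. Smoothness gives $|\psi(z)-\Psi(z)|\le\frac L2\|z-c'\|^2$. Comparing $\hat\theta$ with $x$ in the output problem,

$$
\Psi(\hat\theta)+\tfrac32Ls^2\le\psi(\hat\theta)+2Ls^2\le\psi(x)+2L\|x-c'\|^2\le\Psi(x)+\tfrac5{32}LR^2. \tag{12}
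$$

Since $\Psi(x)+LR^2=V(c,\mu)\le0$, we get $\Psi(\hat\theta)\le0$.

By (8) and $\|g\|=2LR$,

$$
\Psi(\hat\theta)\ge\Psi(x)-2LR\,(s+R/4)-\tfrac L2(s+R/4)^2.
$$

Together with (12), this gives $s^2\le\frac94Rs+\frac{11}{16}R^2$, and hence $s\le3R$.

Optimality of $\hat\theta$ provides $\hat w\in W$ with $\sum_i\hat w_i\nabla F_i(c')=4L(c'-\hat\theta)$. Using $\hat w\ge\beta p$, inequality (3) at $\hat\theta$, and smoothness,

$$
\beta\gamma S(\hat\theta)\le\Big\|\sum_i\hat w_i\nabla F_i(\hat\theta)\Big\|\le5Ls\le15LR=\tfrac{15}2\|g\|.\qquad∎
$$

### A.3 Proof of the Finite-Time Convergence Rate

*Proof of Theorem 4.1.* Both parameter choices give $J\ge0$ and $2\rho\le\mu_0\le\mu_J=2L$. Initially $V(\theta_0,\mu_0)\le\Psi(\theta_0)=0$. By induction, Lemma A.3 and (10) show that $V\le0$ at every call to Prox. The preceding lemmas therefore apply throughout the run.

**Descent.** Each call satisfies $\frac34R\le\|c^+-c\|\le\frac54R$. A call that does not stop the phase has $\mu_0R>4h/5$, so by (10) it lowers $V$ by at least $h^2/(4\mu_0)$. Since $V\ge-\Delta$, the phase makes at most

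$$
1+4\mu_0\Delta/h^2 \tag{13}
$$

calls. Let $g_j$ be the vector $g$ associated with $(c_j,\mu_j)$. The stopping test gives $\|g_0\|\le4h/3$.

**Refinement and output.** We have $\sum_j\rho/\mu_j\le1$, so $\prod_j(1+\rho/\mu_j)<3$. By (11),

$$
\|g_J\|\le4h(1+4\eta^2)^{J/2}.
$$

Lemma A.5 now shows that $\hat\theta$ is protected and that

$$
\beta\gamma S(\hat\theta)\le30h\,(1+4\eta^2)^{J/2}. \tag{14}
$$

**General choice.** Here $(1+4\eta^2)^{J/2}\le e^{1/8}<4/3$. The right side of (14) is therefore at most $\omega$, which gives $S(\hat\theta)\le\varepsilon$.

Maximality of $J$ gives $\mu_0\le2\max\{2\rho,\omega^2/\Delta\}$, so (13) is $O(1+\rho\Delta/\omega^2)$. Each descent call costs $O(\min\{1/\gamma,\sqrt{L/\mu_0}\})$ rounds. Since $\mu_0\ge2\rho$, the descent phase costs

$$
O\Big(\frac1\gamma+\min\Big\{\frac\rho\gamma,\sqrt{L\rho}\Big\}\frac\Delta{\omega^2}\Big)
$$

rounds. Refinement makes $J+1$ calls of $O((J+1)/\gamma)$ rounds each, and $J\le\log_2(2L\Delta/\omega^2)$. The output step takes one round. This proves (6).

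**Convex choice.** The right side of (14) equals $30\sqrt{2L\Delta}\,(5/8)^{J/2}\le\omega$. By (13), descent makes at most five calls. Every call in either phase costs $O(1/\gamma)$ rounds, and $J=O(\log(2L\Delta/\omega^2))$.

**Local work.** For $m=m_j<2L$, the function $q=f_i+\frac m2\|\cdot-y\|^2$ is $m$-strongly convex and $4L$-smooth, and $\nabla q(y)=\nabla f_i(y)$. Let $z^*$ be its minimizer. Nesterov's accelerated method started at $y$ satisfies

$$
q(z_n)-q(z^*)\le4L\|y-z^*\|^2e^{-n\sqrt{m/(4L)}}
$$

(Nesterov, 2018, Section 2.2). We also have $\|y-z^*\|\le\|\nabla q(y)\|/m$ and $\|\nabla q(z_n)\|^2\le8L(q(z_n)-q(z^*))$.

Since $L/m\le1/\nu$, condition (4) holds after $O(\sqrt{L/m}\log(1/\nu))$ queries. The sum over levels is geometric, and $\sqrt{L/M}\le\gamma\sqrt{L/\mu_0}$. The parameter definitions give $\log(1/\nu)=O(\log(2L\Delta/(p_{\min}\omega^2)))$. All remaining levels share one query at $y$. ∎

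### A.4 Client Stationarity and Composite Multi-Stationarity

*Proof of Corollary 4.2.* Let $\Psi^a$ denote (2) with $\theta_0$ replaced by $a$. The maximum is subadditive, so

$$
\Psi^{\theta_0}(z)\le\Psi^a(z)+\Psi^{\theta_0}(a).
$$

Thus protection is transitive. A protected output also has $F\le F(\theta_0)$. Hence (A1) and (A2) hold for every restart, and the $n$th output has $S\le\varepsilon_n$.

The inequality $p_i\|\nabla F_i\|\le S$ and continuity of the gradients give the limit statements. Expanding $S^2$ gives $S^2\ge p_{\min}\sum_ip_i\|\nabla F_i\|^2$.

Through stage $n$, the leading terms of (6) form a geometric sum of order $\min\{\sqrt{L\rho},\rho/\gamma\}\Delta/(\gamma^2\varepsilon_n^2)$. For $\rho>0$ this grows like $4^n$, while the sum of the logarithmic terms grows polynomially in $n$. Applying this bound to the first stage that is unfinished at round $T$ proves the rate. ∎

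### A.5 Proof of the Lower Bounds

Notation in this section is local. By translation we take $\theta_0=0$.

A *split chain* is a pair of functions of $(\chi,\xi)\in\mathbb R\times\mathbb R^D$ of the form

$$
F_i=C_i(\xi)+Z_i(\chi,\xi_D),\qquad C_i=\sum_{\substack{1\le t\le D\\ t\equiv i\ (\mathrm{mod}\ 2)}}\Lambda_t(\xi_{t-1},\xi_t),\qquad i=1,2,
$$

where $\xi_0$ is a constant. We require that each link $\Lambda_t$ with $t\ge2$ vanish together with its gradient at $(0,0)$. We also require $\partial_{\xi_D}Z_i(\chi,0)=0$.

**Lemma A.6 (One coordinate per round).** *Let $T<D$. For every deterministic $T$-round method, a split chain can be embedded along orthonormal directions of $\mathbb R^{D+2KT+2}$ so that the output has $\xi_D=0$.*

*Proof.* Fix the direction of $\chi$. We choose the directions $e_1,e_2,\dots$ of the $\xi_t$ while simulating the method. Before round $t$, the vectors $e_1,\dots,e_{t-1}$ have been chosen.

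First simulate the client that does not own $\Lambda_t$, answering as if $\xi_l=0$ for all $l\ge t$. These answers involve only directions already chosen. Next choose a unit vector $e_t$ orthogonal to those directions and to all queries made so far. Then simulate the owner of $\Lambda_t$, answering as if $\xi_l=0$ for all $l>t$. This ordering is legitimate because the clients do not interact within a round.

After round $T$, choose the remaining orthonormal directions orthogonal to all queries and to the output. The dimension is large enough for every choice, and every answer given is correct for the resulting embedding. ∎

Such an embedding preserves (A1) and the margin.

*Proof of Theorem 4.3(a).*

**The instance.** Put

$$
n=\Big\lfloor\min\Big\{2\sqrt{L/\rho},\ \frac1{12\gamma}\Big\}\Big\rfloor\ge2,\qquad G=\frac{\sqrt n}{16\gamma}\ge\sqrt n.
$$

Let $m\ge1$ be an integer chosen below, and let $D=m(n+1)$. Index the coordinates in lexicographic order as $\xi_{b,j}$, with blocks $1\le b\le m$ and positions $0\le j\le n$. Define

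$$
y_{b,j}=\xi_{b,j}\quad(0<j<n),\qquad y_{b,j}=\xi_{b,j}/\sqrt n\quad(j=0,n),\qquad y_{0,n}=1.
$$

We use four continuously differentiable scalar functions.

- $A(y)=3y^2-2y^3$ on $[0,1]$, with $A=0$ to the left and $A=1$ to the right.
- $E(-1)=0$ and $E'(y)=\max\{0,\min\{1+y,1,3-y\}\}$. Thus $0\le E\le3$.
- $H(-G/n^2)=0$ and $H'(s)=\max\{0,\min\{G+n^2s,G\}\}$. Thus $H\ge0$ and $H(0)=G^2/(2n^2)$.
- $\Gamma(0)=0$ and $\Gamma'(y)=\frac nG\max\{0,\min\{y,1\}\}$.

The link entering coordinate $(b,0)$ is the *gate*

$$
-nA(y_{b-1,n})E(y_{b,0})+\frac n2\max\{-y_{b,0},0\}^2.
$$

The link entering $(b,j)$ for $j\ge1$ is the *spring* $\frac{n^2}2(y_{b,j-1}-y_{b,j})^2$. With $\chi_0=10mn/G$, the terminal terms are

$$
Z_1=2H(\chi+\chi_0-\Gamma(y_{m,n})),\qquad Z_2=H(-\chi-\Gamma(y_{m,n})).
$$

These terms define a split chain.

**Regularity.** All gradients are continuous and piecewise smooth, so it suffices to bound Hessians almost everywhere in the coordinates $(\chi,\xi)$.

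- A spring is convex and $2n^2$-smooth.
- In a gate, the factor $n$ cancels the coordinate scaling. The diagonal Hessian entries are bounded by $18$ and $2$ in absolute value, and the off-diagonal entry by $3/2$. A gate is therefore $20$-smooth.
- Each $Z_i$ has Hessian between $-2I$ and $4n^2I$. This follows from $H''\le n^2$, $(\Gamma')^2/n\le1$ and $H'\Gamma''/n\le1$.

The links of one client use disjoint coordinates. Hence each $F_i$ is $22$-weakly convex and $9n^2$-smooth.

Each gate is at least $-3n$, and $C_i(0)\le0$. So $F=(F_1+F_2)/2$ satisfies

$$
F(0)-\inf F\le H(\chi_0)+\tfrac12H(0)+\tfrac32mn\le12mn+G^2/n^2. \tag{15}
$$

**The margin: chain coordinates.** Fix a point and weights $w_1,w_2\ge0$. Let $r=w_1\nabla F_1+w_2\nabla F_2$, and let $r_b$ be its part in block $b$. Weight every term by the weight of its owner. In block $b$, define the following numbers.

- For $1\le j\le n$, $P_j$ is the derivative of the $j$th weighted spring with respect to $y_{b,j-1}$.
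- $P_0\ge0$ is minus the derivative of the entering weighted gate with respect to $y_{b,0}$.
- $P_{n+1}\le0$ is the derivative with respect to $y_{b,n}$ of the next weighted gate, or of $w_1Z_1+w_2Z_2$ if $b=m$.

The derivative of $w_1F_1+w_2F_2$ with respect to $y_{b,j}$ is $P_{j+1}-P_j$. The sequence $(P_j)$ starts nonnegative and ends nonpositive, so each term is bounded by its total variation. By Cauchy–Schwarz and the coordinate scaling,

$$
\max_j|P_j|\le\sum_{j=0}^n|P_{j+1}-P_j|\le\sqrt{3n}\,\|r_b\|. \tag{16}
$$

An interior coordinate of $w_i\nabla F_i$ is at most $\max_j|P_j|$ in absolute value, and an end coordinate is at most $2\max_j|P_j|/\sqrt n$. The part of $w_i\nabla F_i$ in block $b$ thus has squared norm at most

$$
(n-1+8/n)\,3n\|r_b\|^2\le9n^2\|r_b\|^2.
$$

Summing over blocks gives $w_i\|\nabla_\xi F_i\|\le3n\|r\|$.

**The margin: the coordinate $\chi$.** Put

$$
X_1=w_1\partial_\chi F_1\in[0,2Gw_1],\qquad X_2=-w_2\partial_\chi F_2\in[0,Gw_2].
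$$

Then $|X_1-X_2|\le\|r\|$. We claim that

$$
X_1+X_2\le8G\|r\|/\sqrt n. \tag{17}
$$

If $y_{m,n}\ge1$, the last block has $|P_{n+1}|=\frac nG(X_1+X_2)$, and (16) gives the claim.

Otherwise, take the first block $b$ with $y_{b,n}<1$. Then $A(y_{b-1,n})=1$. Write $\underline w=\min\{w_1,w_2\}$ and distinguish two cases.

- If $y_{b,0}\le2$, then $E'(y_{b,0})+\max\{-y_{b,0},0\}\ge1$, so $P_0\ge n\underline w$.
- If $y_{b,0}>2$, then $y_{b,j-1}-y_{b,j}>1/n$ for some $j$, so $P_j\ge n\underline w$.

In both cases (16) gives $\underline w\le\sqrt{3/n}\,\|r\|$. Therefore

$$
X_1+X_2=|X_1-X_2|+2\min\{X_1,X_2\}\le\big(1+4\sqrt3\,G/\sqrt n\big)\|r\|.
$$

Since $G\ge\sqrt n$, this proves (17).

Combining the two estimates,

$$
w_1\|\nabla F_1\|+w_2\|\nabla F_2\|\le\Big(6n+\frac{8G}{\sqrt n}\Big)\|r\|\le\frac{\|r\|}\gamma.
$$

By (3), the margin is $\gamma$ at every point.

**Points with $\xi_D=0$.** At such points $\Gamma=0$. If $\chi\ge-\chi_0$, then $\partial_\chi F_1=2G$. If $\chi\le0$, then $\partial_\chi F_2=-G$. At least one of these holds, so $S\ge G/2$.

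Suppose in addition that the point is $\frac12$-protected. The condition for client 2 reads

$$
[F_1-F_1(0)]+3[F_2-F_2(0)]\le0.
$$

If $\chi\le-\chi_0$, the terminal terms contribute at least $-2G|\chi|+3G|\chi|\ge10mn$ to the left side. The links contribute at least $-9mn$, which is a contradiction. Hence $\chi>-\chi_0$, and

$$
\partial_\chi F\ge(2G-G)/2=G/2.
$$

**Scaling.** Put $a=\rho/36$ and $\ell=4\varepsilon/(aG)$, and replace $F_i(\theta)$ by $a\ell^2F_i(\theta/\ell)$. The margin and the notion of protection are unchanged. The new losses are $\rho$-weakly convex and $L$-smooth, because $22a\le\rho$ and $9n^2a\le L$. The gradient bound $G/2$ becomes $2\varepsilon$.

By (15), the new initial gap is at most

$$
\frac{49152\,m\gamma^2\varepsilon^2}a+\frac{16\varepsilon^2}{an^2}.
$$

Choose $m=\lfloor a\Delta/(10^5\gamma^2\varepsilon^2)\rfloor$, which makes the first term at most $\Delta/2$. We have $n\ge\min\{\sqrt{L/\rho},1/(24\gamma)\}$. For small $c_*$, the assumption on $\varepsilon$ therefore makes the second term at most $\Delta/2$ and ensures $m\ge1$.

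Finally, $D>mn$, and $mn$ is at least an absolute constant times $\min\{\sqrt{L\rho},\rho/\gamma\}\Delta/(\gamma^2\varepsilon^2)$. Thus $T<D$ for small $c_*$, and Lemma A.6 completes the proof. ∎

*Proof of Theorem 4.3(b).* Put $D=T+1$, $q=1-2\gamma$, $\xi_0=\sqrt{8\Delta/L}/q$ and $\sigma_t=q\xi_{t-1}-\xi_t$. Take $\Lambda_t=\frac L4\sigma_t^2$ and $Z_i=0$. Both losses are convex and $L$-smooth, with $F(0)=\Delta$ and $F\ge0$.

For weights $w_1,w_2\ge0$, let $P_t$ be $L\sigma_t/2$ times the weight of the owner of $\Lambda_t$, and put $P_{D+1}=0$. The weighted gradient $r$ has coordinates $qP_{t+1}-P_t$, so

$$
\|r\|\ge(1-q)\|P\|=2\gamma\|P\|.
$$

Also $\sum_iw_i^2\|\nabla F_i\|^2\le2\|P\|^2$, which gives $\sum_iw_i\|\nabla F_i\|\le2\|P\|$. Thus (3) holds everywhere.

By Lemma A.6, we may assume that the output has $\xi_D=0$. Then $\sum_tq^{D-t}\sigma_t=q^T\sqrt{8\Delta/L}$, and Cauchy–Schwarz gives

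$$
\|\sigma\|^2\ge(1-q^2)\,q^{2T}\,\frac{8\Delta}L\ge\frac{16\gamma q^{2T}\Delta}L.
$$

With $w_1=w_2=\frac12$ we have $P=L\sigma/4$. Hence $\|\nabla F\|^2\ge4\gamma^3L\Delta\,q^{2T}$. The bound $q\ge e^{-3\gamma}$ finishes the proof. ∎

### A.6 Comparative Analysis with FedPCD

In FedPCD, client $i$ takes $K$ gradient steps of size $\eta_\ell$ from $\theta_t$ and reports the sum $g_{i,t}$ of its gradients. The server forms $\bar g_t=\sum_ip_ig_{i,t}$ and sets

$$
\theta_{t+1}=\theta_t-\eta_g\|\bar g_t\|u_t,
$$

where $u_t$ is the unit direction produced by its quadratic program. Put

$$
r=\frac1K\sum_{k<K}\big[(1+L\eta_\ell)^k-1\big],\qquad\gamma_{\rm eff}=\gamma(1-r)-r.
$$

Theorem 4.1 of Irshaid et al. (2026) assumes (A1) with $\rho=L$, feasibility of the program, and

$$
g_{i,t}^\top u_t\ge\gamma\|g_{i,t}\|,\qquad\gamma_{\rm eff}>0,\qquad0<\eta_g\le\frac{\gamma_{\rm eff}}{LK(1+r)}.
$$

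It bounds the average of $\|\nabla F(\theta_t)\|^2$ over $T$ rounds by

$$
\mathcal B_T=\frac{2\Delta}{\eta_g\gamma_{\rm eff}\gamma K(1-r)T}.
$$

**Proposition A.7 (A sharper bound for unmodified FedPCD).** *Under these hypotheses, every iterate is $\frac12$-protected, and*

$$
\frac1T\sum_{t<T}\|\nabla F(\theta_t)\|^2\le\big(\gamma(1-r)+r\big)\,\mathcal B_T\le2\gamma\,\mathcal B_T.
$$

*For $K=1$ and $\eta_g=\gamma/L$, the first bound equals $2L\Delta/(\gamma^2T)$.*

*Proof.* We use the classical angle argument (see Hu et al., 2026, Theorem 1). Write $S_t=S(\theta_t)$. Lemma B.2 and Appendix B.3 of Irshaid et al. establish

$$
\|g_{i,t}-K\nabla F_i(\theta_t)\|\le Kr\|\nabla F_i(\theta_t)\|,\qquad\nabla F_i(\theta_t)^\top u_t\ge\gamma_{\rm eff}\|\nabla F_i(\theta_t)\|,
$$

$$
\gamma K(1-r)S_t\le\|\bar g_t\|\le K(1+r)S_t.
$$

The step length $s=\eta_g\|\bar g_t\|$ is therefore at most $\gamma_{\rm eff}S_t/L$. Smoothness gives, for every $i$,

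$$
F(\theta_t)-F(\theta_{t+1})\ge\tfrac12s\gamma_{\rm eff}S_t\ge\tfrac L2s^2\ge F_i(\theta_{t+1})-F_i(\theta_t). \tag{18}
$$

Summing (18) over rounds proves protection. Next,

$$
K\|\nabla F(\theta_t)\|\le\|\bar g_t\|+KrS_t\le\frac{\gamma(1-r)+r}{\gamma(1-r)}\|\bar g_t\|.
$$

Insert this and $S_t\ge\|\nabla F(\theta_t)\|$ into the first inequality of (18), and sum over $t$. This gives the first bound. The second follows from $r<\gamma$. ∎

**Optimality for general smooth losses.** Theorem 4.3(a) with $\rho=L$ shows that no deterministic method returning a protected model improves the order $L\Delta/(\gamma^2T)$.

The hard instances also satisfy the alignment hypothesis of FedPCD itself, with margin $\gamma/2$. Take $K=1$, exact normalization and a progress parameter $\tau\ge\gamma$. FedPCD then projects a unit vector onto

$$
\{d:\nabla F_i^\top d\ge\tau\|\nabla F_i\|\ \text{for all }i\}.
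$$

This set contains $\tau u/\gamma$, where $u$ is a unit vector with margin $\gamma$. Projection is nonexpansive, so the projected vector has norm at most $1+\tau/\gamma\le2\tau/\gamma$. Its cosine with every nonzero client gradient is therefore at least $\gamma/2$.
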